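# Model-free sliding mode control with exact finite-time tracking and near-minimum fuel for a fully actuated space manipulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much fuel a satellite with a robotic arm needs to track a reference exactly when its dynamics are unknown. The system is a fully actuated rigid chain with revolute joints, exact measurements and no input limits, and the disturbance is bounded by an unknown function of the velocity. First, a model-free sliding mode law is designed that follows a given plan with an arbitrarily small total waste of fuel. Then, the plan is selected online after a probing phase of negligible cost. The tracking error vanishes in finite time. Up to a remainder that tends to zero with a design parameter, the fuel spent is at most that of the best maneuver for the true model, plus that needed to cancel the disturbance and to stay on the reference. When the fuel rate is a norm, the bound is shown to be minimax optimal.

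## I. Introduction

A servicing satellite often has to move an object whose inertia is unknown, and it has to do so with a limited supply of propellant. Its controller is therefore judged on both accuracy and consumption.

Accuracy under uncertainty is commonly pursued with Sliding Mode Control (SMC) [1]. In [2], finite-time tracking for a space manipulator is addressed with a neural approximation of the dynamics. The starting point of this work is the quaternion-based terminal controller of Giordano and Cenedese [3]. Their Theorem 3 asserts finite-time convergence of the position, attitude and joint errors, given a nominal model and a lumped uncertainty that grows at most quadratically with the velocity. Fuel savings are reported there in simulation only.

Related work has mainly strengthened the time guarantee. A fixed-time design is given in [4], and a predefined-time design on $SE(3)$ in [5]. In [6], time-varying gains reject disturbances of unknown size at a prescribed time. In [7], a prescribed neighborhood of the sliding surface is reached in prescribed time using only bounds on the inertia. Consumption is usually treated separately, by tracking a trajectory optimized for a nominal model [8]. Guarantees relative to a clairvoyant controller are studied in competitive control, mainly for known dynamics and quadratic costs [9].

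No result appears to combine exact tracking of an unknown space manipulator with a consumption that approaches the minimum for the true system. Such a result is proved here, for a fully actuated rigid system with exact measurements and no input limits. There are three contributions.

*i)* Exact finite-time tracking is obtained with a bounded input, without a nominal model, and for disturbances of arbitrary growth in the velocity. After a chosen time $T$, the error is below a chosen $\varepsilon$ and is nonzero for a total time of at most $\varepsilon$.

*ii)* The fuel spent by time $T$ is at most $J^*+\Delta+R(\varepsilon)$. Here $J^*$ is the optimum for the true undisturbed system, $\Delta$ is the fuel content of the disturbance, and $R(\varepsilon)\to0$ for each system, task and bound on the initial disturbance. If the fuel rate is a norm, then $R(\varepsilon)=O(\varepsilon)$, and no deterministic causal controller with the same accuracy improves the worst case by more than $O(\varepsilon)$, even if it knows the model.

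*iii)* The fuel bound does not depend on ideal switching. A matrix adaptive law gives the same bound with a piecewise continuous input, in which case convergence is exponential. This law uses the increments of the measured velocity.

Several ingredients are borrowed. Starting on the sliding surface is the idea of integral SMC [10], and polynomial terminal corrections appear in [11]. Raising a gain whenever a test fails goes back at least to [12] and is used for unit vector control in [13]. The matrix law adapts Blackwell's approachability strategy [14] to the fuel wasted under all possible inertias. Probing before committing to a plan is a standard device of adaptive control.

## II. Assumptions and notation

A base satellite carries an arm with $n\ge1$ revolute joints. All bodies are rigid and there are no potential forces. The $N=6+n$ inputs $u=(f_b,\tau_b,\tau)$, namely base force, base torque and joint torques, can be assigned freely. The state is measured exactly. The controller knows $n$, but no mass, inertia or link dimension.

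The Euclidean norm and its induced matrix norm are written $|\cdot|$. The Frobenius norm and product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $E$ is the identity matrix. Relations involving derivatives hold almost everywhere.

The configuration $x=(p_b,q_b,q)$ collects base position, base quaternion and joint angles. It belongs to the group $\mathbb R^3\times\mathbb S^3\times\mathbb R^n$, with the Hamilton product on $\mathbb S^3$. The velocity of a curve $x$ is $\nu_x=(v_b,\omega_b,\dot q)$, with base quantities in the inertial frame. The curve $\exp(ta)$ leaves the identity with constant velocity $a\in\mathbb R^N$, and $\log$ denotes a preimage of least norm. The bi-invariant distance is $\operatorname{dist}(x,y)=|\log(x^{-1}y)|$. Let $R_b$ be the rotation matrix of $q_b$ and $A_x=\operatorname{diag}(E,R_b,E)$. Then

$$\nu_{xy}=\nu_x+A_x\nu_y,\qquad |\dot A_x|\le|\nu_x|,\qquad \Big|\frac{d}{dt}\operatorname{dist}(x,y)\Big|\le|\nu_x-\nu_y|. \tag{1}$$

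The last relation holds because $x^{-1}y$ has velocity $A_x^T(\nu_y-\nu_x)$.

The *size* of a curve $r$ with Lipschitz velocity is $S(r)=\operatorname{ess\,sup}(|\dot\nu_r|+|\nu_r|^2)$. The reference $x_d$, with velocity $\nu_d$, is known and has finite size on $[0,\infty)$. The tracking error is

$$e(t)=\max\{\operatorname{dist}(x,x_d),|\nu_x-\nu_d|\},$$

where the sign of the reference quaternion is chosen to minimize the distance.

The fuel rate $F(u)$ is a seminorm, scaled so that $F(u)\le|u|$. The choice $F(u)=|\tau_b|$ gives the index evaluated in [3], while a positively weighted sum of $|f_b|$, $|\tau_b|$ and $|\tau|$ gives a norm. One has $F(u)=\max_{z\in\mathcal D}z^Tu$ for a compact convex set $\mathcal D$ that contains $0$ and lies in the unit ball.

## III. Dynamical model

With $\nu=\nu_x$ and kinetic energy $\frac12\nu^TM(x)\nu$, the Lagrangian model is [3]

$$M(x)\dot\nu+C(x,\nu)=u+d,\qquad (x,\nu)(0)=(x_0,\nu_0), \tag{2}$$

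where $M$ is positive definite and $C$ is quadratic in $\nu$.

**Assumption 1.** The disturbance is measurable and satisfies $|d(t)|\le\psi(|\nu(t)|)$ for an unknown nondecreasing function $\psi:[0,\infty)\to[0,\infty)$.

Three properties of (2) are used. First, $M$ and $C$ are smooth, independent of $p_b$ and of the sign of $q_b$, and periodic in $q$. Hence there is an unknown $\mu\ge1$ such that

$$\begin{gathered}
M\succeq\mu^{-1}E,\quad \|M\|\le\mu,\quad \|M(x)-M(x')\|\le\mu\operatorname{dist}(x,x'),\quad |C(x,\nu)|\le\mu|\nu|^2,\\
|C(x,\nu)-C(x',\nu')|\le\mu(|\nu|+|\nu'|)|\nu-\nu'|+\mu|\nu'|^2\operatorname{dist}(x,x').
\end{gathered}\tag{3}$$

Second, the kinetic energy has derivative $\nu^T(u+d)$, so a bound on $\int|u+d|$ gives a bound on $|\nu|$. The momentum $h=M\nu$ obeys

$$\dot h=u+d+Q(x,h), \tag{4}$$

where $Q=\dot M\nu-C$ is bounded and Lipschitz for bounded $h$.

Third, $M(x)=\mathcal RB(q)\mathcal R^T$ with $\mathcal R=\operatorname{diag}(R_b,R_b,E)$. In the base frame, the position of each material point is a trigonometric polynomial of degree at most one in each joint angle. Therefore $B$ belongs to the space $\mathcal B$ of symmetric matrices whose entries have degree at most two in each angle. This space is finite-dimensional and depends only on $n$. Since Lagrange's equations are linear in the Lagrangian, every $B'\in\mathcal B$ defines terms $M_{B'}$ and $C_{B'}$ that are linear in $B'$.

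A *plan* is a curve $r$ of finite size on $[0,\infty)$ that starts from the state $(x_0,\nu_0)$. Its ideal input is

$$u_r=M(r)\dot\nu_r+C(r,\nu_r),$$

and $u_d$ is defined in the same way from $x_d$. Both are unknown to the controller.

A time $T>0$ is fixed. A *maneuver* is a plan equal to $x_d$ on $[T,\infty)$, up to the quaternion sign, and its cost is $J(r)=\int_0^TF(u_r)$. The benchmark $J^*$ is the infimum of $\int_0^TF(u)$ over all integrable inputs that give $e(T)=0$ in the true system with $d=0$.

## IV. Near-minimum-fuel SMC

The controller works in stages. In each stage it keeps the velocity close to that of a guide, which is a slightly corrected copy of the plan. The guides are described first, then the feedback, and finally the choice of the plan.

### A. Sliding variable and terminal correction

Let $b_0(\sigma)=(1-|\sigma|)^2(1+2|\sigma|)$ and $b_1(\sigma)=\sigma(1-|\sigma|)^2$ on $[-1,1]$, both extended by zero. The *connector* with center $t_0$, width $\theta\in(0,1]$ and data $a,c\in\mathbb R^N$ is

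$$g(t)=\exp(\theta b_1(\sigma)a)\exp(b_0(\sigma)c),\qquad \sigma=(t-t_0)/\theta .$$

**Lemma 1.** *The connector has Lipschitz velocity, equals the identity for $|t-t_0|\ge\theta$, and satisfies $g(t_0)=\exp c$ and $\nu_g(t_0)=a$. If $|a|,|c|\le\rho\le1$, then its distance from the identity, $|\nu_g|$ and $|\dot\nu_g|$ are all at most $12\rho/\theta^2$.*

*Proof.* By (1), $\nu_g=b_1'a+\theta^{-1}b_0'A_{\exp(\theta b_1a)}c$. Both $b_0$ and $b_1$ are continuously differentiable, with $b_0(0)=b_1'(0)=1$ and $b_1(0)=b_0'(0)=0$. Moreover $|b_0|,|b_1|,|b_1'|\le1$, $|b_0'|\le3/2$, $|b_1''|\le4$ and $|b_0''|\le6$. The three quantities are thus bounded by $2\rho$, by $\rho+3\rho/(2\theta)$ and by $4\rho/\theta+6\rho/\theta^2+3\rho^2/(2\theta)$. ∎

By (1), multiplying a curve $r$ on the right by the connector with

$$c=\log(r(t_0)^{-1}x'),\qquad a=A_{r(t_0)}^T(\nu'-\nu_r(t_0)) \tag{5}$$

makes it pass through any given state $(x',\nu')$ at $t_0$.

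Fix a plan $r$, a tolerance $\varepsilon\in(0,1]$ and a number $\Lambda\ge\max\{2N,S(r)\}$; note that $\Lambda\ge14$. Stage $i$ occupies $[t_i,t_{i+1})$ and has a guide $r_i$, a gain $K_i\ge\Lambda^2$ and a threshold

$$\delta_i=2^{-i}\varepsilon/K_i^2 .$$

Initially $t_1=0$, $r_1=r$ and $K_1=\Lambda^2$. The sliding variable is $s=\nu-\nu_{r_i}$, and it obeys

$$M\dot s=u-w,\qquad w=M(x)\dot\nu_{r_i}+C(x,\nu)-d. \tag{6}$$

The next guide is $r_{i+1}=r_ig_i$ for $t\ge t_{i+1}$. Here $g_i$ has center $t_{i+1}$, width $\delta_i$, and the data (5) that take $r_i$ to the measured state. Every stage therefore starts with $x=r_i$ and $s=0$.

**Theorem 1.** *Suppose that each stage lasts at most one time unit and that $|s|\le\delta_i^5$ in stage $i$. Then, with $\chi(t)=4\varepsilon\Lambda^{-4}2^{-t}$,*

$$\operatorname{dist}(x,r)\le\chi,\qquad |\nu-\nu_r|\le\chi,\qquad |w-(u_r-d)|\le3\mu\Lambda\chi . \tag{7}$$

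*Proof.* By (1), $\operatorname{dist}(x,r_i)\le\delta_i^5$ in stage $i$. The three quantities of Lemma 1 for $g_j$ are then at most $12\delta_j^3\le\delta_j$, and they vanish after $t_{j+1}+\delta_j\le j+1$.

In stage $i$ one has $t\le i$ and $r_i=rg_1\cdots g_{i-1}$. Only indices $j\ge t-1$ contribute to the deviation of $(x,\nu)$ from $(r,\nu_r)$, and $\sum_{j\ge t-1}\delta_j\le\chi$. This gives the first two bounds, and also $|\nu_{r_j}(t)|\le\sqrt\Lambda+1$ for $j\le i$.

Differentiating $\nu_{r_{j+1}}=\nu_{r_j}+A_{r_j}\nu_{g_j}$ and summing gives $|\dot\nu_{r_i}-\dot\nu_r|\le(2+\sqrt\Lambda)\chi\le\Lambda\chi$. By (3),

$$|w-(u_r-d)|\le\mu\Lambda\chi+\mu(|\dot\nu_r|+|\nu_r|^2)\chi+\mu(2\sqrt\Lambda+1)\chi\le3\mu\Lambda\chi.\qquad∎$$

### B. Feedback and adaptive laws

A switching time $T_s\in[0,\infty]$ is chosen. Within a stage, $K$ and $\delta$ stand for $K_i$ and $\delta_i$.

If $t_i<T_s$, the stage is a *layer stage*. With $\Phi=\delta^{10}$ and $\zeta=\delta\Phi/K$, the law is

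$$u=\frac{Ky}{\max\{|y|,\Phi\}},\qquad y=-Gs, \tag{8}$$

$$\dot G=\tfrac12(z\dot s^T+\dot sz^T)+\delta^3G^{-1},\qquad G(t_i)=\delta^4E, \tag{9}$$

where $z$ is the Euclidean projection of $y/\zeta$ onto $\mathcal D$. The matrix $G$ orients the input and, as shown below, also records the wasted fuel. Evaluating (9) requires either accelerations or the Stieltjes integral $\int z\,ds^T$ of the velocity record. No algebraic loop arises, since $u$ does not depend on $\dot G$.

If $t_i\ge T_s$, the stage is a *relay stage*, with

$$u=-Ks/|s|\ \text{ for }s\ne0,\qquad |u|\le K\ \text{ for }s=0. \tag{10}$$

A stage ends at the first of the following events:

- in any stage, $t=t_i+1$ or $|s|=\delta^5$;
- in a layer stage, $t=T_s$ or $\|G\|=\delta$;
- in a relay stage, $t=t_i^*+\delta$, where $t_i^*=\inf\{t\ge t_i:s(t)\ne0\}$.

A layer stage *fails* if $|s|$ or $\|G\|$ reaches its threshold. A relay stage fails if $s$ is not identically zero. The gain is doubled after a failure and is otherwise unchanged.

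Solutions are absolutely continuous within each stage, and (10) is read as a differential inclusion. They exist locally, for example, when $d=d(t,x,\nu)$ is measurable in time and continuous in the state [15]. The statements below hold for every maximal solution. They involve the unknown constants

$$W=2\mu\Lambda+\psi(\sqrt\Lambda+1),\qquad K^*=\mu(1+\mu W).$$

**Theorem 2.** *Under Assumption 1, the solution exists for all $t\ge0$, each bounded interval meets finitely many stages, $|u|\le\max\{\Lambda^2,2K^*\}$, and (7) holds. For every $t\ge0$,*

$$\int_0^tF(u)\le\int_0^tF(u_r-d)+\mu\varepsilon . \tag{11}$$

*If $T_s<\infty$, the set of times $t\ge T_s$ at which $(x,\nu)\ne(r,\nu_r)$ is bounded and has measure at most $\varepsilon$. If also $\Lambda^2\ge K^*$, this set lies in $[T_s,T_s+\varepsilon)$.*

*Proof.* The stopping rule enforces the hypotheses of Theorem 1. Hence $|\nu|\le\sqrt\Lambda+1$, $|w|\le W$ and $|\dot s|\le\mu(K+W)$. In a layer stage, the least eigenvalue $\lambda$ of $G$ satisfies $\dot\lambda\ge\delta^3/\lambda-|\dot s|$, so that

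$$\lambda\ge\min\Big\{\delta^4,\frac{\delta^3}{\mu(K+W)}\Big\}. \tag{12}$$

Thus $G$ stays in a compact set of positive definite matrices, and every stage can be continued to its end.

*Step 1: no stage fails when $K\ge K^*$.* In this case $K\ge\mu+W$ and $K\ge2\mu$. In a relay stage, $V_1=s^TMs$ starts from zero and satisfies

$$\dot V_1=2s^T(u-w)+s^T\dot Ms\le-(2K-2W-\mu)|s|\le0,$$

because $|\nu||s|\le1$. Hence $s\equiv0$.

In a layer stage, $|\dot s|\le2\mu K\le K^2\le1/\delta$. Then (12) gives $G\succeq\delta^4E$, and (9) gives $|\dot G|\le2/\delta$. Consider $V_2=s^TGs=y^TG^{-1}y$. Since $|s|\le\delta^5$ and $|s|\le|y|/\delta^4$, one has $|s^T\dot Gs|\le2|y|$. Whenever $V_2>\Phi^2/\delta^4$, necessarily $|y|>\Phi$, and so

$$\dot V_2=-2y^TM^{-1}(u-w)+s^T\dot Gs\le-2|y|\,(K/\mu-\mu W-1)\le0 .$$

It follows that $V_2\le\Phi^2/\delta^4$ throughout the stage. Therefore $|s|\le\Phi/\delta^4=\delta^6<\delta^5$.

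To bound $G$, introduce the Moreau envelope of $F$ [16],

$$\Psi(y)=\max_{z'\in\mathcal D}\big(z'^Ty-\tfrac\zeta2|z'|^2\big).$$

It is continuously differentiable and its gradient is the maximizer, which is $z$. Directly from the definition,

$$\Psi\ge0,\qquad \Psi(0)=0,\qquad z^Ty\ge\Psi(y)\ge F(y)-\zeta/2. \tag{13}$$

For $V_3=\frac12\|G\|^2+\Psi(y)$, the two terms $z^TG\dot s$ cancel:

$$\dot V_3=(z^TG\dot s+N\delta^3)-z^T(\dot Gs+G\dot s)\le N\delta^3+2\delta^4 .$$

Since $V_3(t_i)=N\delta^8/2$ and the stage lasts at most one unit, $\|G\|^2\le2V_3\le4N\delta^3<\delta^2$. Neither threshold is reached.

Consequently there are finitely many failures and $K_i\le\max\{\Lambda^2,2K^*\}$. Every other stage lasts one unit, except possibly the one ending at $T_s$. This proves the first sentence of the theorem.

*Step 2: fuel.* This step applies to all stages, including those that fail. In a layer stage, $u$ is a multiple of $y$ with a factor in $(0,K/\Phi]$. By (13) and (6),

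$$F(u)\le z^Tu+\tfrac\delta2\le F(w)+z^TM\dot s+\tfrac\delta2\le F(w)+\langle M,\dot G\rangle+\tfrac\delta2,$$

where the last inequality uses $\langle M,G^{-1}\rangle\ge0$. Integration by parts, with $\|G\|\le\delta$ and $\langle M,G\rangle(t_i)\ge0$, gives

$$\int_{t_i}^t\langle M,\dot G\rangle\le\langle M,G\rangle(t)-\int_{t_i}^t\langle\dot M,G\rangle\le\mu(2+\sqrt\Lambda)\delta .$$

In a relay stage, $u=w$ before $t_i^*$, and afterwards $F(u)\le K$ for a time of at most $\delta$. In both cases,

$$\int_{t_i}^t\big(F(u)-F(w)\big)\le\mu K_i\delta_i\qquad(t_i\le t\le t_{i+1}).$$

These terms sum to at most $\mu\varepsilon\Lambda^{-2}$. By (7), replacing $w$ with $u_r-d$ adds at most $3\mu\Lambda\int_0^\infty\chi\le18\mu\varepsilon\Lambda^{-3}$. This proves (11).

*Step 3: exactness.* After $T_s$, the state can differ from the plan only on the intervals $[t_{i+1},t_{i+1}+\delta_i]$ of nontrivial connectors and on the intervals $[t_i^*,t_i^*+\delta_i]$ of failed relay stages. A relay stage that does not fail produces the trivial connector. Hence there are finitely many such intervals, of total length at most $2\sum\delta_i\le\varepsilon$. If $\Lambda^2\ge K^*$, no stage fails, and all nontrivial connectors expire before $T_s+\varepsilon$. ∎

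### C. Plan design

By (11), it remains to find a maneuver of cost close to $J^*$ without knowing $B$. Let $\varepsilon\le\min\{1,T/2\}$, $\Omega=(1,5,\dots,5^{n-1})$ and $\bar\Omega=(0,0,\Omega)\in\mathbb R^N$. The *seed* is the curve

$$r^0(t)=\exp\big(t\nu_0+\tfrac12t^2\bar\Omega\big)x_0,$$

whose velocity is $\nu^0=\nu_0+t\bar\Omega$. An arbitrarily short piece of it determines the whole model.

**Lemma 2.** *If $B'\in\mathcal B$ and $M_{B'}(r^0(t))=0$ for all $t\in(0,\varepsilon)$, then $B'=0$.*

*Proof.* Along the seed, each entry of $B'$ has the form $\sum_kc_k\mathrm e^{\mathrm ik^Tq(t)}$, with $k\in\{-2,\dots,2\}^n$. It is an entire function of $t$, so it vanishes for all complex $t$. For $t=\mathrm e^{-\mathrm i\pi/4}\sigma$ and $\sigma\to+\infty$, the $k$th exponential has modulus $\mathrm e^{\sigma^2k^T\Omega/2+O(\sigma)}$. The integers $k^T\Omega$ are distinct, by uniqueness of balanced base-five expansions. If some $c_k$ were nonzero, the nonzero term with the largest $k^T\Omega$ would dominate the sum, a contradiction. ∎

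Let $\bar r$ be the maneuver obtained by joining the seed to the reference through (5), with center $T$ and width $\min\{1,T/2\}$. Set $\Lambda_0=\varepsilon^{-2}+S(\bar r)$. Let $\mathcal P_\varepsilon$ be the set of maneuvers of size at most $\Lambda_0$ that equal the seed on $[0,\varepsilon]$. This set is known to the controller and contains $\bar r$.

**Lemma 3.** *For each $\Gamma>0$ there are $c,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and an input $v$ with $\int_0^T|v|\le\Gamma$ gives $e(T)\le\varepsilon$ in the undisturbed system, then some $r\in\mathcal P_\varepsilon$ satisfies $J(r)\le\int_0^TF(v)+c\varepsilon$.*

*Proof.* All constants below are independent of $v$ and $\varepsilon$. Split $[\varepsilon,T]$ into consecutive intervals $I_1,I_2,\dots$ with lengths in $[\varepsilon,2\varepsilon]$. Put $I_1'=[0,\varepsilon]\cup I_1$ and $I_k'=I_k$ for $k>1$. Define $v_\varepsilon$ as the ideal input of the seed on $[0,\varepsilon]$ and as the constant $|I_k|^{-1}\int_{I_k'}v$ on $I_k$. Then

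$$\int_0^T F(v_\varepsilon)\le\int_0^T F(v)+O(\varepsilon),\qquad \int_0^T|v_\varepsilon|=O(1),\qquad |v_\varepsilon|=O(1/\varepsilon).$$

Let $U$ and $U_\varepsilon$ be the integrals of the two inputs from $0$. On $I_k'$ they differ by at most $2\int_{I_k'}|v|+O(\varepsilon)$, so $\int_0^T|U-U_\varepsilon|=O(\varepsilon)$. At $T$ they differ by $O(\varepsilon)$.

By the energy balance, the two undisturbed motions $(x,h)$ and $(x_\varepsilon,h_\varepsilon)$ have velocity $O(1)$. By (1) and (4), the quantity

$$Z=\operatorname{dist}(x,x_\varepsilon)+|(h-U)-(h_\varepsilon-U_\varepsilon)|$$

starts from zero and satisfies $\dot Z\le c'(Z+|U-U_\varepsilon|)$ for a constant $c'$. Gronwall's inequality gives $Z=O(\varepsilon)$. Hence $x_\varepsilon$ misses the reference state at $T$ by $O(\varepsilon)$.

Remove this mismatch through (5), with center $T$ and width $\min\{1,T/2\}$, and continue along the reference. The interval $[0,\varepsilon]$ is untouched. By Lemma 1, position, velocity and acceleration change by $O(\varepsilon)$. By (3), the input changes by $O(\varepsilon)(1+|v_\varepsilon|)$, whose integral is $O(\varepsilon)$. The size on $[0,T]$ is $O(1/\varepsilon)$, so the resulting maneuver lies in $\mathcal P_\varepsilon$ for small $\varepsilon$. ∎

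By Lemma 2 and finite dimension, there are times $\hat t_1,\dots,\hat t_L\in(0,\varepsilon)$ and unit vectors $\xi_1,\dots,\xi_L$ such that

$$\|B'\|_*=\max_l|M_{B'}(r^0(\hat t_l))\xi_l|$$

is a norm on $\mathcal B$. Since injectivity is an open condition, the times can be taken distinct. Choose $\kappa>0$ such that, for all arguments,

$$|M_{B'}(x)a+C_{B'}(x,\nu)|\le\kappa\|B'\|_*(|a|+|\nu|^2). \tag{14}$$

Set $\alpha=\varepsilon/L$. Take $0<\eta\le\alpha\varepsilon/(\kappa\Lambda_0)$ so small that the windows $[\hat t_l-\eta,\hat t_l+\eta]$ are disjoint and lie in $(0,\varepsilon)$. None of these choices involves the true model. The plan is built in three steps.

1. *Probing.* On $[0,\varepsilon]$, the plan is the seed multiplied on the left, in window $l$, by the connector with center $\hat t_l$, width $\eta$ and data $a=\alpha\xi_l$, $c=0$.
2. *Fitting.* From the applied input, form $m_l=\alpha^{-1}\int_{\hat t_l-\eta}^{\hat t_l}u$. Choose $\hat B\in\mathcal B$ minimizing $\max_l|M_{\hat B}(r^0(\hat t_l))\xi_l-m_l|$.
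3. *Selection.* Let $\hat J$ be the cost $J$ computed with $\hat B$. From time $\varepsilon$ on, the plan follows any $\hat r\in\mathcal P_\varepsilon$ with $\hat J(\hat r)\le\inf_{\mathcal P_\varepsilon}\hat J+\varepsilon$.

The complete controller applies the laws of Section IV-B to this plan. The number $\Lambda$ is the largest of $2N$, $\Lambda_0$, $1/\eta$ and the size of the probing segment, so it is available at $t=0$.

During probing, $|\nu|\le|\nu_0|+|\Omega|+2$ by (7). Assumption 1 therefore provides a constant $\bar d$, independent of $\varepsilon$, with $|d|\le\bar d$ on $[0,\varepsilon]$.

**Theorem 3.** *Consider the space manipulator (2) under the hypotheses of Section II and Assumption 1. Let $T>0$, $0<\varepsilon\le\min\{1,T/2\}$ and $0\le T_s\le T-\varepsilon$. From every initial state, the complete controller generates a bounded input and has the following properties.*

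*(a) For $t\ge T$, $e(t)\le\varepsilon2^{-t}$. The set $\{t\ge T:e(t)\ne0\}$ is bounded and has measure at most $\varepsilon$. In particular, all tracking errors are exactly zero after a finite time.*

*(b) For every $t\ge T$,*

$$\int_0^tF(u)\le J^*+\int_0^TF(d)+\int_T^tF(u_d-d)+R(\varepsilon). \tag{15}$$

*The function $R$ depends only on the system, the initial state, the reference, $T$, $F$ and $\bar d$. It tends to zero as $\varepsilon\to0$, and it is $O(\varepsilon)$ if $F$ is a norm.*

*(c) If $\psi(a)\le k(1+a^2)$ for all $a\ge0$ and $\varepsilon^{-2}\ge3\mu^2(\mu+k)$, then $e(t)=0$ for all $t\ge T$.*

*If instead $T_s=\infty$, the input is bounded and piecewise continuous, and both (b) and the estimate $e(t)\le\varepsilon2^{-t}$ for $t\ge T$ remain valid.*

*Proof.* Whatever $\hat B$ is obtained, the plan $r$ is a maneuver of size at most $\Lambda$, so Theorem 2 applies. This gives boundedness and (a). Under the hypotheses of (c), $\psi(\sqrt\Lambda+1)\le2k\Lambda$, and therefore $K^*\le3\mu^2(\mu+k)\Lambda\le\Lambda^2$. The last statement of Theorem 2 gives (c).

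By (11), property (b) reduces to a bound on $J(r)-J^*$. The constants below depend only on the data listed in (b), and not on $\varepsilon$, $L$, $\kappa$ or $\eta$.

In window $l$, with connector $g$, one has $\nu_r=\alpha b_1'\xi_l+A_g\nu^0$, where $|A_g-E|\le\alpha\eta$ and $|\dot A_g|\le\alpha$. Thus $|\dot\nu_r|\le4\alpha/\eta+O(1)$ in the windows, and

$$\int_0^\varepsilon|u_r|\le8\mu L\alpha+O(\varepsilon)=O(\varepsilon). \tag{16}$$

The position and velocity errors in (7) are at most $1/\Lambda\le\eta$. Hence $x$ stays within $O(\eta)$ of $r^0(\hat t_l)$ in window $l$, while

$$\nu(\hat t_l-\eta)=\nu^0(\hat t_l)+O(\eta),\qquad \nu(\hat t_l)=\nu^0(\hat t_l)+\alpha\xi_l+O(\eta).$$

Integrating (4) between these instants, with $d+Q=O(1)$, yields

$$m_l=M(r^0(\hat t_l))\xi_l+O(\eta/\alpha).$$

The residual of $\hat B$ is no larger than that of $B$, so $\|\hat B-B\|_*=O(\eta/\alpha)$. By (14), uniformly on $\mathcal P_\varepsilon$,

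$$|\hat J-J|\le T\kappa\Lambda_0\|\hat B-B\|_*=O(\varepsilon).$$

Together with (16) and the selection rule, this gives

$$J(r)\le\inf_{\mathcal P_\varepsilon}J+O(\varepsilon).$$

For $\gamma\in(0,1]$, take an input $v$ admissible in the definition of $J^*$ with $\int_0^TF(v)\le J^*+\gamma$. Lemma 3 gives $\limsup_{\varepsilon\to0}\inf_{\mathcal P_\varepsilon}J\le J^*+\gamma$, and $\gamma$ is arbitrary. If $F$ is a norm, a single $\Gamma$ bounds $\int|v|$ for all such inputs, so $\inf_{\mathcal P_\varepsilon}J\le J^*+O(\varepsilon)$. This proves (b).

Finally, (7), (11) and the proof of (b) do not require $T_s<\infty$, and the input (8) is continuous within each stage. This proves the last assertion. ∎

## V. Optimality and discussion

If $d$ vanishes on $[0,T]$, any input that tracks exactly from $T$ on spends at least $J^*$ by that time and equals $u_d-d$ afterwards. In this case (15) is optimal up to $R(\varepsilon)$, even against an input computed with full knowledge of the model and of the future disturbance. The next result shows that the remaining term of (15) is needed as well.

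**Theorem 4.** *Let $F$ be a norm and $\Delta\ge0$. Consider the bounded disturbances that vanish on $[0,T/2]$ and satisfy $\int_0^TF(d)\le\Delta$. There are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every deterministic causal controller that guarantees $e(T)\le\varepsilon$ on this class satisfies*

$$\sup_d\int_0^TF(u)\ge J^*+\Delta-c\varepsilon,$$

*even if it knows the model. The controller of Theorem 3 gives the same guarantee with $\sup_d\int_0^TF(u)\le J^*+\Delta+c\varepsilon$.*

*Proof.* The upper bound is Theorem 3 with $\bar d=0$. For the lower bound, assume that the supremum is at most $J^*+\Delta$, since otherwise there is nothing to prove. Then $\int_0^T(|u|+|d|)$ and the velocities are bounded independently of the controller and of $d$.

Let $u^0$ be the response to $d=0$. Every maneuver costs at least $J^*$, so Lemma 3 gives $\int_0^TF(u^0)\ge J^*-O(\varepsilon)$.

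Choose $a$ with $F(a)=\Delta$. For $0<\theta<T/2$, let $u^\theta$ be the response to the disturbance equal to $a/\theta$ on $[T-\theta,T]$ and zero elsewhere. By causality, the two inputs and motions coincide until $T-\theta$. Their momenta at $T$ differ by $O(\varepsilon)$, so (4) gives

$$a+\int_{T-\theta}^T(u^\theta-u^0)=O(\varepsilon+\theta).$$

Therefore

$$\int_0^TF(u^\theta)\ge\int_0^{T-\theta}F(u^0)+\Delta-\int_{T-\theta}^TF(u^0)-O(\varepsilon+\theta).$$

Letting $\theta\to0$ completes the proof. ∎

*Role of the adaptive matrix.* During ideal sliding, $u$ is the equivalent control, and a physical relay that chatters around it may consume more. This is why (15) is also proved for $T_s=\infty$. Merely thinning an ordinary boundary layer does not give that result. Consider the two-channel equation $M\dot s=u-w$ with $M=\operatorname{diag}(1,2)$, $u=-ks$ and $w=(1+\sin kt)(1,1)^T$. Its periodic response is

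$$u=\big(1+\tfrac12(\sin kt-\cos kt),\ 1+\tfrac15(\sin kt-2\cos kt)\big)^T .$$

This input has mean $(1,1)^T$ and a varying direction. The mean of $|u|$ thus exceeds $\sqrt2$, which is the mean of $|w|$, by a positive amount independent of $k$. The waste grows linearly in time however large $k$ is, whereas (11) bounds it over the infinite horizon.

*Relation to [3].* When the nominal matrices $M_0,C_0$ of [3] are those of a rigid chain, the uncertain model used there is (2) with these matrices and with $d$ equal to $M_0$ times the lumped term. Its uncertainty assumption is then the quadratic case of Assumption 1.

Two assertions of [3, Theorem 3] are not reproduced. The first is convergence of the adaptive gains to the constants of the uncertainty bound. It cannot hold as stated, because doubling admissible constants gives admissible constants without changing the motion. The second is exact convergence in the presence of a boundary layer. Exact tracking forces $u=u_d-d$, which no piecewise continuous input matches for a general measurable $d$. Theorem 3 separates the two regimes for this reason.

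*Limitations.* Outside case (c), the last instant with nonzero error is finite but not bounded uniformly in $d$, since a late disturbance may exceed the current gain. The remainder $R$ is not uniform over all systems. The gains and thresholds are chosen for the proofs and are very conservative, and saturation, noise and delays are not covered. The selection step is an optimal control problem whose computation time is neglected. No numerical validation is claimed.

## VI. Conclusion

A model-free sliding mode controller has been constructed for a fully actuated rigid space manipulator with exact measurements and no input limits. It achieves exact tracking in finite time under disturbances bounded by an unknown function of the velocity. Up to a remainder that vanishes with the design tolerance, it spends no more than the fuel of the best maneuver for the true model, plus the fuel needed to cancel the disturbance and follow the reference. The same bound holds with a piecewise continuous input and exponential convergence, and it is minimax optimal when the fuel rate is a norm.
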